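# THE MULTI-TERMINAL VERTEX SEPARATOR PROBLEM: REDUCTION TO VERTEX COVER AND A RANDOMIZED $2-\Omega(1/\sqrt{\log n})$ APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $G=(V\cup T,E)$ be a graph with an independent set $T$ of $k$ terminals and $n$ other vertices of nonnegative weight. The *multi-terminal vertex separator problem*, or node multiway cut, asks for the minimum weight $\tau$ of a subset of $V$ that meets every path between two terminals. Let $\lambda$ be the value of its natural linear relaxation. We reduce the problem to weighted vertex cover on at most $2n$ vertices, in such a way that the additive gap $\tau-\lambda$ grows by a factor of at most 65.

This gives a randomized polynomial algorithm that finds a separator of weight $\lambda+O(\sqrt{\log n})(\tau-\lambda)$, and hence the approximation ratio $2-\Omega(1/\sqrt{\log n})$. The ratio matches the best one known for vertex cover. It improves on the ratio $2-2/k$ of Garg, Vazirani and Yannakakis when $k$ is large compared with $\sqrt{\log n}$. We also show that the double indices formulation, strengthened by one polynomially separable class of odd cycle inequalities, closes a fraction $\Omega(1/(\log n\log\log n))$ of the gap on every instance. For this class the fraction is optimal up to the factor $\log\log n$.

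**Keywords:** Vertex separator problem, Node multiway cut, Vertex cover, Approximation algorithm, Polyhedral approach, Integrality gap.

## 1 INTRODUCTION

Let $G=(V\cup T,E)$ be a simple graph, where $T$ is a set of *terminals*, and let $w$ be a weight vector on $V$. A *terminal path* joins two distinct terminals and has its internal vertices in $V$. A *separator* is a subset of $V$ that meets every terminal path. The multi-terminal vertex separator problem (MTVSP) asks for a separator of minimum weight $\tau$. Its *natural relaxation* gives nonnegative lengths to the vertices of $V$ so that every terminal path has length at least 1, and minimizes the weighted sum of the lengths. We write $\lambda$ for its value. We call $\tau-\lambda$ the *gap* of the instance, and $w(S)-\lambda$ the *excess* of a separator $S$.

Cornaz, Magnouche, Mahjoub and Martin [1] give a reduction from vertex cover to the MTVSP, two formulations, and several classes of valid inequalities. Their experiments leave open how much of the gap can be closed with a guarantee. Garg, Vazirani and Yannakakis [2] find a separator of weight at most $(2-2/k)\lambda$, where $k=|T|$; see also [3, 4]. For fixed $k$ this ratio is optimal under the Unique Games Conjecture [5]. To our knowledge, no better ratio has been obtained for large $k$, although the special case of vertex cover has the ratio $2-\Omega(1/\sqrt{\log n})$ of Karakostas [6]. Cygan et al. [7] solve the problem with unit weights in time exponential only in the gap. Jost and Naves [8] characterize the instances whose natural relaxation is integral, by means of an auxiliary graph on the neighbours of the terminals.

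We prove a converse to the reduction from vertex cover. From a solution of the double indices relaxation of [1], we give each vertex a list of at most two terminals. Choosing among these lists is a stable set problem. We show that the restriction to the lists costs at most 64 times the *difference between the values of the two relaxations* (Theorem 1). This has three consequences.

- A randomized polynomial algorithm finds a separator of excess $O(\sqrt{\log n})(\tau-\lambda)$, and another achieves the ratio $2-\Omega(1/\sqrt{\log n})$ (Theorem 3). The first guarantee appears to be new for every $k\ge3$. The second improves on [2] when $k$ is large compared with $\sqrt{\log n}$.
- Minimizing the excess has the same approximability as weighted Min 2CNF Deletion, up to a factor 65 and a polynomial change of size (Proposition 1 and Theorem 3).
- A linear relaxation solvable in polynomial time closes a fraction $\Omega(1/(\log n\log\log n))$ of the gap on every instance (Theorem 2).

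Thresholding a fractional labelling is a classical idea [9, 4, 3]. Here the threshold only produces lists, and the work lies in showing that every solution can be moved onto them at small cost. The passage from vertex cover to 2CNF formulas is known [10, 11], and the factor $\sqrt{\log n}$ comes from the algorithm of Agarwal, Charikar, Makarychev and Makarychev [12].

Section 2 shows that minimizing the excess is at least as hard as Min 2CNF Deletion. Section 3 recalls the two formulations. Section 4 contains the reduction and the cutting plane result, and Section 5 the approximation algorithm.

We put $n=|V|$. For a vector $x\in\mathbb R^V$ we set $x_t=0$ for $t\in T$, and $x(P)$ is the sum of $x$ over the vertices of a path $P$. The subpath of $P$ from $u$ to $v$, ends included, is $P[u,v]$. We make only the following hypotheses:

- We have $k\ge2$, and no two terminals are adjacent.
- All weights are nonnegative rational numbers.

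## 2 COMPLEXITY ANALYSIS

In *Min 2CNF Deletion* we are given a formula $F$ of weighted clauses, each with one or two literals. The *cost* of a truth assignment is the weight of the clauses it violates, and $\mathrm{opt}(F)$ is the minimum cost. The following reduction is a weighted version of known ones [11, 7]. We include it because it is used again in Section 4.5.

**Proposition 1:** From a formula $F$ with $N$ variables and $M$ clauses one can build, in polynomial time, an instance with three terminals and $n=2N+2M$ such that $\tau-\lambda=\mathrm{opt}(F)$. Every separator yields an assignment whose cost is at most its excess.

**Proof.** Let $\omega$ be the total weight of the clauses. Write a unit clause $a$ as $a\vee a$. Build $G$ as follows.

- For each variable $i$, take two adjacent vertices $i$ and $\bar i$ of weight $\omega$. Join $i$ to $t_1$ and $\bar i$ to $t_2$.
- For each clause $a\vee b$, take two vertices $g,g'$ with the weight of the clause, and add the edges $\bar a g$, $gg'$ and $g'\bar b$. Join $g$ to $t_3$, and join $g'$ to the one of $t_1,t_2$ that is not adjacent to $\bar b$.

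Each vertex of $V$ is adjacent to exactly one terminal, and adjacent vertices of $V$ are adjacent to different terminals. So the separators are the vertex covers of $G[V]$. The edges $i\bar i$ and $gg'$ form a perfect matching, and each has ends of equal weight. Hence the all-$\frac12$ vector is optimal and $\lambda=w(V)/2$. The excess of a separator is the sum, over the matching edges that it contains entirely, of the weight of one end.

Given an assignment, take the false literals, one suitable vertex among $g,g'$ for each satisfied clause, and both for each violated clause. This is a separator whose excess is the cost of the assignment.

Conversely, let $S$ be a separator. If $S$ contains both literals of a variable, its excess is at least $\omega$ and any assignment will do. Otherwise declare the literals of $S$ false. If $a\vee b$ is violated, then $\bar a,\bar b\notin S$, so $g,g'\in S$. ■

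## 3 FORMULATIONS

We use the linear relaxations of the two formulations of [1].

### 3.1 Double indices formulation

Let $Q$ be the set of vectors $z\in\mathbb R_+^{(V\cup T)\times T}$ such that

$$z_{ut}+\sum_{s\ne t}z_{vs}\le1\qquad\text{for all } t\in T \text{ and all ordered pairs }(u,v)\text{ with }uv\in E,\tag{1}$$

$$\sum_{t\in T}z_{vt}\le1\qquad\text{for all }v\in V\cup T,\tag{2}$$

$$z_{tt}=1\qquad\text{for all }t\in T.\tag{3}$$

Put $x^z_v=1-\sum_t z_{vt}$ and $\lambda'=\min\{w\cdot x^z: z\in Q\}$. Inequality (1) then reads

$$z_{ut}\le z_{vt}+x^z_v.\tag{4}$$

The incidence vector of a separator $S$ equals $x^z$ for an integer point $z\in Q$. To obtain $z$, label each component of $G-S$ by its terminal, or by an arbitrary terminal if it has none.

**Proposition 2:** Let $z\in Q$, let $P$ be a terminal path from $s$ to $t$, and let $v\in P$. Then

$$1-z_{vs}\le x^z(P[s,v]).\tag{5}$$

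Moreover $\varepsilon=x^z(P)-1$ is nonnegative, and

$$z_{vs}+z_{vt}+x^z_v\ge1-\varepsilon,\qquad z_{vr}\le\varepsilon\quad\text{for all }r\in T\setminus\{s,t\}.\tag{6}$$

**Proof.** Summing (4) along $P[s,v]$ gives (5). Taking $v=t$ gives $\varepsilon\ge0$. Adding (5) to the same inequality for the end $t$ gives $2-z_{vs}-z_{vt}\le x^z(P)+x^z_v$, which is the first part of (6). The second part follows because $x_v^z+\sum_r z_{vr}=1$. ■

### 3.2 Natural formulation

Let $\Gamma$ be the set of terminal paths, and let

$$R=\{x\in\mathbb R^V_+ : x(P)\ge1\text{ for all }P\in\Gamma\}.$$

Thus $\lambda=\min\{w\cdot x:x\in R\}$, and Proposition 2 gives $\lambda\le\lambda'\le\tau$.

Fix an optimal dual solution $f\in\mathbb R_+^\Gamma$. One with polynomially many nonzero entries can be computed in polynomial time [13]. We have $\sum_Pf_P=\lambda$, and the numbers $\rho_v=w_v-\sum_{P\ni v}f_P$ are nonnegative. For every $x\in\mathbb R^V$,

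$$w\cdot x-\lambda=\sum_{P\in\Gamma}f_P\,(x(P)-1)+\sum_{v\in V}\rho_vx_v.\tag{7}$$

## 4 POLYHEDRAL ANALYSIS

Throughout this section $y$ is a fixed optimal solution over $Q$. We put $x=x^y$, so that $w\cdot x=\lambda'$, and $\varepsilon_P=x(P)-1$ for $P\in\Gamma$.

### 4.1 Lists and the conflict graph

For a threshold $\theta\in[\frac13,\frac12)$ and $v\in V\cup T$, define

$$L(v)=\{t\in T:y_{vt}>\theta\},\qquad L^+(v)=\{t\in T:y_{vt}+x_v>\theta\}.$$

We call $L(v)$ the *list* of $v$. The following properties hold.

- **(a)** $L(u)\subseteq L^+(v)$ if $u=v$ or $uv\in E$. This follows from (4).
- **(b)** $L(t)=L^+(t)=\{t\}$ for $t\in T$.
- **(c)** $|L(v)|\le2$, and if $|L(v)|=2$ then $L^+(v)=L(v)$. Indeed, if $L(v)$ contains two terminals, any third terminal $r$ has $y_{vr}+x_v<1-2\theta\le\theta$.

A vertex is *critical* if $L(v)\ne L^+(v)$, *double* if $|L(v)|=2$, and *plain* otherwise. By (c) these three types are disjoint, and by (b) terminals are plain. Let $W$ be the total weight of the critical and double vertices.

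The *conflict graph* $H$ has a node $(v,t)$ of weight $w_v$ for each critical or double vertex $v$ and each $t\in L(v)$. Nodes $(u,s)$ and $(v,t)$ are adjacent if $s\ne t$ and either $u=v$ or $uv\in E$. The node set $U$ of $H$ has size at most $2n$. Let

$$\mathrm{FSTAB}(H)=\{p\in[0,1]^U:p_i+p_j\le1\text{ for all }ij\in E(H)\}.$$

For $p\in\mathbb R^U$ define $\xi(p)\in\mathbb R^V$ by

$$\xi(p)_v=\begin{cases}0&\text{if }v\text{ is plain},\\ 1-\sum_{t\in L(v)}p_{(v,t)}&\text{otherwise.}\end{cases}$$

Then $w\cdot\xi(p)=W-w\cdot p$.

**Proposition 3:** The map $\xi$ sends $\mathrm{FSTAB}(H)$ into $R$. In particular it sends stable sets of $H$ to separators.

**Proof.** The map is affine, and the extreme points of $\mathrm{FSTAB}(H)$ are half-integral [14]. So we may assume that $p$ is half-integral.

Add a dummy label $0$, and define $q_v\in\mathbb R_+^{T\cup\{0\}}$ for $v\in V\cup T$ as follows.

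- If $v$ is not plain, put $q_{vt}=p_{(v,t)}$ for $t\in L(v)$, and set the other entries to zero.
- If $v$ is plain, let $q_v$ be the unit vector of the element of $L(v)$, or of the label $0$ if $L(v)$ is empty.

In both cases $\xi(p)_v=1-\sum_tq_{vt}\ge0$. We claim that

$$q_{us}+q_{vt}\le1\qquad\text{whenever }uv\in E\text{ and }s\ne t.\tag{8}$$

We may assume that both terms are positive. If neither $u$ nor $v$ is plain, (8) is an edge inequality of $H$. Suppose that $v$ is plain. If $s\in T$, then $s\in L(u)\subseteq L^+(v)=L(v)$, so $t=s$. If $s=0$, then $u$ is plain with $L^+(u)=\emptyset$, so $L(v)=\emptyset$ and again $t=s$. Both cases contradict $s\neq t$, and the claim follows.

Now let $P$ be a terminal path from $s$ to $t$. Let $a$ be its first vertex with $q_{as}<1$. Applying (8) to $a$ and its predecessor shows that $q_{ar}=0$ for all $r\ne s$. Hence $\xi(p)_a=1-q_{as}\ge\frac12$. Define $b$ symmetrically from the end $t$. If $a\ne b$, these two vertices give $\xi(p)(P)\ge1$. If $a=b$, all entries of $q_a$ vanish, so $\xi(p)_a=1$. ■

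### 4.2 Moving a solution onto the lists

For $z\in Q$ and $J\subseteq T$, write $z(v,J)=\sum_{t\in J}z_{vt}$. The *label graph* $\widehat G$ has a node $(v,J)$ for each $v\in V$ and each $J\subseteq T$ with $|J|\in\{1,k-1\}$. Nodes $(u,J)$ and $(v,J')$ are adjacent if $J\cap J'=\emptyset$ and either $u=v$ or $uv\in E$. In that case one of $J,J'$ is a singleton, so (1) and (2) give

$$z(u,J)+z(v,J')\le1\qquad\text{for all }z\in Q.\tag{9}$$

Fix a linear order on $T$. For a node $(v,t)$ of $H$, put

$$J(v,t)=\begin{cases}T\setminus\{t'\}&\text{if }L(v)=\{t,t'\}\text{ and }t<t',\\ \{t\}&\text{otherwise,}\end{cases}\qquad\quad \varphi(z)_{(v,t)}=z(v,J(v,t)).$$

Thus a double vertex keeps its label if that label is in its list, and any other label is replaced by the smaller element of the list. A critical vertex keeps its label if that label is in its list, and is deleted otherwise.

**Proposition 4:** The map $(v,t)\mapsto(v,J(v,t))$ embeds $H$ as a subgraph of $\widehat G$. Hence $\varphi$ sends $Q$ into $\mathrm{FSTAB}(H)$.

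**Proof.** The map is injective, since the two sets attached to a double vertex are complementary. Let $(u,s)$ and $(v,t)$ be adjacent in $H$. If their sets are $\{s\}$ and $\{t\}$, they are disjoint. Otherwise we may assume that $L(u)=\{s,s'\}$ with $s<s'$. By (a) and (c), $L(v)\subseteq L(u)$. So $t=s'$ and $J(v,t)=\{s'\}$, which is disjoint from $J(u,s)=T\setminus\{s'\}$. The last assertion follows from (9). ■

For $z\in Q$ put $\tilde x=\xi(\varphi(z))$. By the definitions,

$$\tilde x_v=\begin{cases}0&\text{if }v\text{ is plain},\\ x^z_v&\text{if }v\text{ is double},\\ 1-z_{vs}&\text{if }v\text{ is critical and }L(v)=\{s\},\\ 1&\text{if }v\text{ is critical and }L(v)=\emptyset.\end{cases}\tag{10}$$

In particular $\tilde x_v\le1$ for all $v$, and $\tilde x_v\le x_v^z$ unless $v$ is critical.

Charging each critical vertex separately would be too expensive, because every terminal path contains one. The point is that a typical path has one or two critical vertices, and that these cost nothing.

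Let $P$ be a terminal path from $s$ to $t$, and let $K$ be the set of its critical vertices. Put

$$A_s=\{v\in P:s\in L^+(v)\setminus L(v)\},\qquad A_t=\{v\in P:t\in L^+(v)\setminus L(v)\},$$

and $A_0=K\setminus(A_s\cup A_t)$. Let $a$ be the first vertex of $P$ with $t\in L^+(a)$, and let $b$ be the last with $s\in L^+(b)$. They exist by (b), and $a\neq s$. Applying (a) to $a$ and its predecessor gives $t\notin L(a)$. Thus

$$a\in A_t,\qquad\text{and symmetrically}\qquad b\in A_s.\tag{11}$$

The argument for (11) uses only (a) and (b), so it is valid for every $\theta\in[0,1)$. Define the *penalty* of $P$ by

$$\pi_P(\theta)=\begin{cases}(|A_s|-1)+(|A_t|-1)+|A_0|&\text{if }\theta<(1-\varepsilon_P)/2,\\ |K|&\text{otherwise.}\end{cases}$$

It depends on $y$ and $\theta$, but not on $z$.

**Proposition 5:** For every $z\in Q$ and $P\in\Gamma$, we have $\tilde x(P)\le x^z(P)+\pi_P(\theta)$.

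**Proof.** If $\theta\ge(1-\varepsilon_P)/2$, this is immediate from (10). Assume that $\theta<(1-\varepsilon_P)/2$.

Then $\varepsilon_P<1-2\theta\le\theta$. By (6), applied to $y$, every $v\in P$ has $L(v)\subseteq\{s,t\}$. Since $y_{at}\le\theta$, inequality (6) also gives

$$y_{as}+x_a\ge1-\varepsilon_P-\theta>\theta.$$

So $s\in L^+(a)$, and $a$ does not come after $b$. Symmetrically $t\in L^+(b)$. A double vertex of $P$ has list $\{s,t\}$. By the choice of $a$ and $b$ and by (11), it lies strictly between $a$ and $b$.

Let $B=(A_s\setminus\{b\})\cup(A_t\setminus\{a\})\cup A_0$. The vertices of $B$ contribute at most $|B|\le\pi_P(\theta)$ to $\tilde x(P)$. Every other vertex that contributes is double or belongs to $\{a,b\}\setminus B$. We show that these vertices contribute at most $x^z(P)$ in total.

- If $a=b$, then $P$ has no double vertex. The contribution is at most $1\le x^z(P)$.
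- Suppose that $a\ne b$. If $a\notin B$, then $a\notin A_s$. As $s\in L^+(a)$, this means that $L(a)=\{s\}$. By (10) and (5), $\tilde x_a=1-z_{as}\le x^z(P[s,a])$. In the same way, $\tilde x_b\le x^z(P[b,t])$ if $b\notin B$. Each double vertex $v$ contributes $x^z_v$ and lies on neither of these two disjoint subpaths. ■

### 4.3 Choice of the threshold

**Proposition 6:** Let $\theta$ be uniformly distributed on $[\frac13,\frac12)$. Then, for all $v\in V$ and $P\in\Gamma$,

$$\Pr[v\text{ is critical}]\le16\,x_v\qquad\text{and}\qquad\mathbb E\,\pi_P(\theta)\le64\,\varepsilon_P.$$

**Proof.** The density of $\theta$ is 6. The vertex $v$ is critical exactly when $\theta\in[y_{vr},y_{vr}+x_v)$ for some $r\in T$. The intervals of the two largest entries of $y_v$ have total length $2x_v$. Every other entry is at most $(1-x_v)/3$, so its interval lies below $\frac13+\frac23x_v$. The probability is therefore at most $6(2+\frac23)x_v=16x_v$.

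Write $\varepsilon=\varepsilon_P$. If $\varepsilon\ge\frac13$, then $\pi_P=|K|$ for every $\theta$, and $\mathbb E|K|\le16(1+\varepsilon)\le64\varepsilon$.

Now let $\varepsilon<\frac13$. For every $\theta$,

$$\pi_P\le(|A_s|-1)+(|A_t|-1)+|A_0|+2\cdot\mathbf 1[\theta\ge(1-\varepsilon)/2].$$

We bound the expectations of these terms.

- The last term has expectation $2\cdot6\cdot\varepsilon/2=6\varepsilon$.
- A vertex $v\in P$ belongs to $A_s$ exactly when $\theta$ lies in $[y_{vs},y_{vs}+x_v)\subseteq[0,1)$. Hence $\int_0^1(|A_s|-1)\,d\theta=x(P)-1=\varepsilon$. By (11) the integrand is nonnegative on all of $[0,1)$. So $\mathbb E(|A_s|-1)\le6\varepsilon$, and the same holds for $A_t$.
- Let $v\in A_0$. Since $v$ is critical, $|L(v)|\le1$. So one of $s,t$ is outside $L(v)$, and hence outside $L^+(v)$ because $v\notin A_s\cup A_t$. This gives $x_v\le\theta$. Some terminal $r\notin\{s,t\}$ belongs to $L^+(v)$, so (6) gives $\theta<x_v+\varepsilon$. The part of $[x_v,x_v+\varepsilon)$ above $\frac13$ has length at most $3\varepsilon x_v$. This is clear if $x_v\ge\frac13$, and otherwise it follows from
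$$x_v+\varepsilon-\tfrac13-3\varepsilon x_v=(1-3\varepsilon)(x_v-\tfrac13)\le0.$$
Therefore $\mathbb E|A_0|\le18\varepsilon\,x(P)\le24\varepsilon$.

Altogether $\mathbb E\,\pi_P\le42\varepsilon$ in this case. ■

Let $\sigma$ be the maximum weight of a stable set of $H$, and let $\sigma^*=\max\{w\cdot p:p\in\mathrm{FSTAB}(H)\}$. Passing to complements, $\sigma^*-\sigma$ is the gap of the weighted vertex cover problem on $H$ for its usual relaxation.

**Theorem 1:** One can compute in polynomial time a threshold $\theta$ such that

$$w\cdot\xi(\varphi(z))\le w\cdot x^z+64(\lambda'-\lambda)\qquad\text{for all }z\in Q.\tag{12}$$

For this threshold, every stable set $I$ of $H$ yields a separator of weight $W-w(I)$, and

$$\lambda\le W-\sigma^*,\qquad\tau\le W-\sigma\le\tau+64(\lambda'-\lambda).\tag{13}$$

In particular $\sigma^*-\sigma\le65(\tau-\lambda)$.

**Proof.** Put

$$\Pi(\theta)=\sum_{P\in\Gamma}f_P\,\pi_P(\theta)+\sum_{v\text{ critical}}\rho_v.$$

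By Proposition 6 and (7),

$$\mathbb E\,\Pi\le64\Big(\sum_Pf_P\varepsilon_P+\sum_v\rho_vx_v\Big)=64(\lambda'-\lambda).$$

The function $\Pi$ is a right-continuous step function. Its breakpoints are among the numbers $y_{vt}$, $y_{vt}+x_v$ and $(1-\varepsilon_P)/2$ with $f_P>0$. So we can find in polynomial time a threshold with $\Pi(\theta)\le64(\lambda'-\lambda)$.

Apply (7) to $\tilde x$ and to $x^z$. Proposition 5 and (10) then give $w\cdot\tilde x\le w\cdot x^z+\Pi(\theta)$, which proves (12).

Proposition 3 gives the assertion about stable sets, together with $\lambda\le W-\sigma^*$ and $\tau\le W-\sigma$. If $z$ is an integer point of $Q$ representing an optimal separator, then $\varphi(z)$ is a stable set by Proposition 4. Inequality (12) now gives the rest of (13). The last assertion follows from (13) and $\lambda'\le\tau$. ■

When the two relaxations have the same value, (13) shows that the reduction is exact. From now on $\theta$ is the threshold of Theorem 1.

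### 4.4 From stable sets to clauses

The next step is the roof duality construction [10]; see also [11]. Let $m\in\mathbb R_+^{E(H)}$ be an optimal dual solution of the fractional vertex cover problem on $H$. Then $\sum m_{ij}=w(U)-\sigma^*$, and the numbers $\kappa_i=w_i-\sum_{j}m_{ij}$ are nonnegative. For every $p\in\mathbb R^U$,

$$\sigma^*-w\cdot p=\sum_{ij\in E(H)}m_{ij}(1-p_i-p_j)+\sum_{i\in U}\kappa_i(1-p_i).\tag{14}$$

Let $F_H$ be the formula with one variable for each node of $H$ and the following clauses:

- a *conflict clause* $\bar i\vee\bar j$ of weight $w_i+w_j$, for each edge $ij$;
- a *matching clause* $i\vee j$ of weight $m_{ij}$, for each edge $ij$;
- a *unit clause* $i$ of weight $\kappa_i$, for each node $i$.

**Proposition 7:** We have $\mathrm{opt}(F_H)=\sigma^*-\sigma$. An assignment of cost $c$ yields in polynomial time a stable set $I$ with $\sigma^*-w(I)\le c$.

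**Proof.** If the true variables form a stable set $I$, the cost is $\sigma^*-w(I)$ by (14). If a conflict clause $\bar i\vee\bar j$ is violated, set $i$ to false. This saves at least $w_i$. It can only violate clauses containing the literal $i$, and these have total weight $w_i$. Repeating the step gives a stable set without increasing the cost. ■

### 4.5 Odd cycle inequalities

Let $C$ be an odd cycle of $\widehat G$. Summing (9) over its edges, halving and rounding down gives the Chvátal–Gomory cut

$$\sum_{(v,J)\in C}z(v,J)\le\frac{|C|-1}{2}.\tag{15}$$

The graph $\widehat G$ has at most $2nk$ nodes, so these inequalities can be separated in polynomial time by shortest path computations [13]. Hence

$$\lambda''=\min\{w\cdot x^z:z\in Q,\ z\text{ satisfies (15) for all odd cycles }C\}$$

is computable in polynomial time, and $\lambda'\le\lambda''\le\tau$.

The inequalities (15) imply the odd terminal cycle inequalities of [1], with the inner vertices of the paths to the terminals, if any, counted on the left-hand side. To see this, let $v_1,\dots,v_h$ be the vertices of the cycle joined to the terminals $t_1,\dots,t_h$. Take the nodes $(v_i,\{t_i\})$. For each vertex $u$ between $v_i$ and $v_{i+1}$, insert $(u,T\setminus\{t_i\})$ followed by $(u,\{t_i\})$. Then combine (15) with (5).

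We need the following decomposition result, which goes back to Seymour [15].

*In a digraph on $N$ nodes with nonnegative rational arc lengths $\ell$ and capacities $c$, one can delete arcs of total capacity $O(\log N\log\log N)\sum_ec_e\ell_e$ so that any two nodes in the same remaining strong component are at distance at most $\frac13$, in both directions, in the original digraph.*

For positive lengths this follows from [16, Theorem 2.8] by scaling and taking expectations. Zero lengths are handled by adding $\eta>0$ to every length and letting $\eta$ tend to $0$. The next proof follows the method of [17] for 2CNF formulas.

**Proposition 8:** There is a number $\beta=O(\log n\log\log n)$, $\beta\ge1$, with the following property. If $p\in\mathrm{FSTAB}(H)$ satisfies $p(C)\le(|C|-1)/2$ for all odd cycles $C$ of $H$, then $\sigma^*-\sigma\le\beta(\sigma^*-w\cdot p)$.

**Proof.** Put $d_{ij}=1-p_i-p_j\ge0$. The hypothesis says that every odd cycle has $d$-length at least 1. The same is then true of every closed walk of odd length.

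Consider the implication digraph of $F_H$. Give each arc the weight of its clause as capacity, and the following length:

- the conflict arcs $i\to\bar j$ and $j\to\bar i$ have length $0$;
- the matching arcs $\bar i\to j$ and $\bar j\to i$ have length $d_{ij}$;
- the unit arc $\bar i\to i$ has length $2(1-p_i)$.

By (14), $\sum_ec_e\ell_e=2(\sigma^*-w\cdot p)$.

We claim that every closed directed walk through both $i$ and $\bar i$ has length at least 1. Give the literal $j$ the potential $p_j$ and the literal $\bar j$ the potential $1-p_j$. The potential changes by $+d$ along a conflict arc, by $-d$ along a matching arc, and by $1-\ell_e$ along a unit arc $e$. These changes sum to zero. So the length of the walk equals the number of its unit arcs plus the sum of $d$ over its conflict arcs.

This proves the claim if the walk has a unit arc. If it has none, the sums of $d$ over its conflict arcs and over its matching arcs both equal its length. Every arc changes the sign of the literal. Hence the parts from $i$ to $\bar i$ and from $\bar i$ to $i$ project to two closed walks of odd length in $H$. The two sums therefore total at least 2, and the claim follows.

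Apply the decomposition result, and delete every clause that loses an arc. By the claim, no remaining strong component contains a literal and its negation. So the remaining formula is satisfiable [18]. We conclude by Proposition 7. ■

**Theorem 2:** For every instance,

$$\tau-\lambda\le O(\log n\log\log n)\,(\lambda''-\lambda)\qquad\text{and}\qquad\tau\le\Big(2-\Omega\Big(\frac1{\log n\log\log n}\Big)\Big)\lambda''.$$

**Proof.** Let $z$ attain $\lambda''$, and put $p=\varphi(z)$. By Proposition 4 and (15), $p$ satisfies the hypothesis of Proposition 8. By (12) and $\lambda'\le\lambda''$,

$$W-w\cdot p-\lambda\le65(\lambda''-\lambda).$$

By (13), $W-\sigma^*-\lambda\ge0$ and

$$\tau-\lambda\le(W-\sigma^*-\lambda)+(\sigma^*-\sigma)\le\beta\,(W-w\cdot p-\lambda)\le65\beta\,(\lambda''-\lambda).$$

For the second assertion we use an elementary implication, valid for $\gamma\ge1$:

$$\mu\le2\lambda\ \text{ and }\ \mu\le\lambda+\gamma(\nu-\lambda)\quad\Longrightarrow\quad\mu\le\Big(2-\frac2{\gamma+1}\Big)\nu.\tag{16}$$

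It is obtained by adding $\gamma-1$ times the first inequality to twice the second. Since $\tau\le2\lambda$ by [2], we may take $\mu=\tau$, $\nu=\lambda''$ and $\gamma=65\beta$. ■

The usual examples of large girth show that the first bound is nearly tight.

**Proposition 9:** There are arbitrarily large instances with three terminals for which $\tau-\lambda=\Omega(n)$ and $\lambda''-\lambda=O(n/\log n)$.

**Proof.** By [19] there are 6-regular graphs $D$, with arbitrarily large order $N$, that have girth $\ell=\Omega(\log N)$ and least eigenvalue at least $-2\sqrt5$. A cut of $D$ contains at most $(6+2\sqrt5)N/4$ of its $3N$ edges, so it misses more than $N/3$ of them. For each edge $ij$ of $D$, take the clauses $i\vee j$ and $\bar i\vee\bar j$ with weight 1. Proposition 1 gives an instance with $n=14N$ and $\tau-\lambda>N/3$.

Put $p_v=\frac12$ on the literal vertices and $p_v=\frac12-\frac1{4\ell}$ on the $12N$ clause vertices. The edges $i\bar i$ form a cut of $G[V]$, so a cycle uses an even number of them. An odd cycle of $G[V]$ therefore traverses an odd number of clause paths, which project to an odd closed walk of $D$. So it traverses at least $\ell$ of them. The sum of $1-p_u-p_v$ over the three edges of a clause path is $1/\ell$. Hence this sum is at least 1 on every odd closed walk of $G[V]$.

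For $v\in V$, set $z_{vt}=p_v$ if $t$ is the terminal adjacent to $v$, and $z_{vt}=0$ otherwise. Together with (3), this defines a point of $Q$. Let $C$ be an odd cycle of $\widehat G$. If one of its nodes has value zero, then (15) follows from (9) by pairing the other nodes. Otherwise each node $(v,J)$ of $C$ has the terminal adjacent to $v$ in $J$. Then $C$ projects to an odd closed walk of $G[V]$, and (15) holds again. Thus $\lambda''-\lambda\le3N/\ell$. ■

## 5 APPROXIMATION ALGORITHM

The algorithm uses any approximation algorithm for Min 2CNF Deletion as a subroutine.

1. Solve the two relaxations of Section 3, obtaining $y$ and $f$.
2. Compute the threshold of Theorem 1, the graph $H$ and the formula $F_H$.
3. Run the subroutine on $F_H$. Turn its assignment into a stable set $I$ by Proposition 7, and then into a separator $S_1$ by Proposition 3.
4. Compute a separator $S_2$ of weight at most $(2-2/k)\lambda$ by [2]. Return the lighter of $S_1$ and $S_2$.

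Agarwal et al. [12] give a randomized polynomial algorithm with ratio $O(\sqrt{\log N})$ for Min 2CNF Deletion on $N$ variables. Weights are handled by standard scaling, as follows. The case $\mathrm{opt}(F)=0$ is 2-SAT. Otherwise, merge equal clauses and let $M$ be their number. Guess the largest weight $\omega$ of a clause violated by an optimal assignment, and replace each weight $c$ by $\min\{\lceil Mc/\omega\rceil,M^3\}$ copies of the clause. The new optimum is at most $M^2$, and at most $2M\,\mathrm{opt}(F)/\omega$. For large $M$ the approximate solution therefore violates no clause whose weight was capped, and only a factor 2 is lost. Copies of $a\vee b$ can be made distinct by writing each as $a\vee g$, $\bar g\vee b$ with a new variable $g$.

**Theorem 3:** Suppose that weighted Min 2CNF Deletion on at most $2n$ variables can be approximated in polynomial time within a factor $\alpha\ge1$. Then the algorithm runs in polynomial time and returns a separator $S$ with

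$$w(S)\le\lambda+65\alpha\,(\tau-\lambda)\qquad\text{and}\qquad w(S)\le\Big(2-\frac2{65\alpha+1}\Big)\tau.$$

In particular, a randomized polynomial algorithm finds, with high probability, a separator $S$ with

$$w(S)\le\lambda+O(\sqrt{\log n})\,(\tau-\lambda)\qquad\text{and}\qquad w(S)\le\Big(2-\Omega\Big(\frac1{\sqrt{\log n}}\Big)\Big)\tau.$$

**Proof.** By Proposition 7, $\sigma^*-w(I)\le\alpha(\sigma^*-\sigma)$. Using $w(S_1)=W-w(I)$ and (13), we obtain

$$\begin{aligned}w(S_1)-\lambda&=(W-\sigma^*-\lambda)+(\sigma^*-w(I))\\&\le\alpha\,(W-\sigma-\lambda)\\&\le\alpha\,\big(\tau-\lambda+64(\lambda'-\lambda)\big)\ \le\ 65\alpha\,(\tau-\lambda).\end{aligned}$$

Since $w(S_2)\le2\lambda$, the ratio follows from (16) with $\mu=w(S)$, $\nu=\tau$ and $\gamma=65\alpha$. The last assertion follows from [12]. ■

Hypergraph multiway cut is the MTVSP on the incidence graph, with prohibitive weights on the original vertices [4]. So it has the same approximation ratio, with $n$ the number of vertices plus the number of hyperedges.

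Improving the order of either bound in Theorem 3 requires progress on a classical problem. By Proposition 1, a factor $o(\sqrt{\log n})$ for the excess, even with three terminals, would improve on [12]. Attaching a private terminal to every vertex of a graph turns vertex cover into the MTVSP with the same $n$. So a ratio $2-\delta(n)$ with $\delta(n)\sqrt{\log n}\to\infty$, valid for all $k$, would improve on [6].

## 6 REFERENCES

[1] **Cornaz, Magnouche, Mahjoub, Martin. 2015.** The multi-terminal vertex separator problem: polyhedral analysis and branch-and-cut. CIE45, pp. 857–864. Extended version in Discrete Applied Mathematics 256 (2019), pp. 11–37.

[2] **Garg, Vazirani, Yannakakis. 2004.** Multiway cuts in node weighted graphs. Journal of Algorithms 50, pp. 49–61. Preliminary version in ICALP 1994.

[3] **Chekuri, Madan. 2016.** Simple and fast rounding algorithms for directed and node-weighted multiway cut. SODA 2016; arXiv:1507.04674.

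[4] **Chekuri, Ene. 2011.** Approximation algorithms for submodular multiway partition. FOCS 2011, pp. 807–816.

[5] **Ene, Vondrák, Wu. 2013.** Local distribution and the symmetry gap: approximability of multiway partitioning problems. SODA 2013, pp. 306–325.

[6] **Karakostas. 2009.** A better approximation ratio for the vertex cover problem. ACM Transactions on Algorithms 5(4), Article 41.

[7] **Cygan, Ma. Pilipczuk, Mi. Pilipczuk, Wojtaszczyk. 2013.** On multiway cut parameterized above lower bounds. ACM Transactions on Computation Theory 5(1), Article 3.

[8] **Jost, Naves. 2011.** The graphs with the max-Mader-flow-min-multiway-cut property. arXiv:1101.2061.

[9] **Călinescu, Karloff, Rabani. 2000.** An improved approximation algorithm for multiway cut. Journal of Computer and System Sciences 60, pp. 564–574.

[10] **Hammer, Hansen, Simeone. 1984.** Roof duality, complementation and persistency in quadratic 0–1 optimization. Mathematical Programming 28, pp. 121–155.

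[11] **Raman, Ramanujan, Saurabh. 2011.** Paths, flowers and vertex cover. ESA 2011, LNCS 6942, pp. 382–393.

[12] **Agarwal, Charikar, K. Makarychev, Y. Makarychev. 2005.** $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. STOC 2005, pp. 573–581.

[13] **Grötschel, Lovász, Schrijver. 1988.** Geometric Algorithms and Combinatorial Optimization. Springer.

[14] **Nemhauser, Trotter. 1974.** Properties of vertex packing and independence system polyhedra. Mathematical Programming 6, pp. 48–61.

[15] **Seymour. 1995.** Packing directed circuits fractionally. Combinatorica 15, pp. 281–288.

[16] **Bringmann, Fischer, Haeupler, Latypov. 2025.** Near-optimal directed low-diameter decompositions. arXiv:2502.05687.

[17] **Klein, Plotkin, Rao, Tardos. 1997.** Approximation algorithms for Steiner and directed multicuts. Journal of Algorithms 22, pp. 241–269.

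[18] **Aspvall, Plass, Tarjan. 1979.** A linear-time algorithm for testing the truth of certain quantified Boolean formulas. Information Processing Letters 8, pp. 121–123.

[19] **Lubotzky, Phillips, Sarnak. 1988.** Ramanujan graphs. Combinatorica 8, pp. 261–277.
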